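# Global Desynchronization and Persistent Rhythms in Spiking Networks with Heterogeneous Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neurons of a single type differ in their spike thresholds, and Lorentzian mean-field models suggest that this diversity suppresses synchrony. Does it do so in the spiking network itself? We study infinite, noise-free, all-to-all networks of Izhikevich neurons with conductance-based synapses, infinite peak and reset potentials, and no voltage-dependent adaptation. For a non-adapting inhibitory population, we prove that any $C^2$ threshold density with compact support above rest, once stretched far enough, makes the asynchronous state attract every initial density at every drive. Lorentzian thresholds behave in the opposite way if inhibition is sufficiently hyperpolarizing. At each positive drive and all large widths, the asynchronous state is unstable and a small periodic rhythm exists, although the reduced equations predict stability. Finally, for thresholds of the first kind and slow synapses, we prove that excitatory-inhibitory circuits obey Wilson–Cowan equations in the long-time limit, with an error proportional to their own rate of change.

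## I. The Study of Threshold Heterogeneity

Distributed spike thresholds underlie the rate equations of Wilson and Cowan [1]. Heterogeneity disrupts inhibitory rhythms in simulations [2], and its loss has been linked to epilepsy [3]. Gast, Solla and Kennedy [4] brought these themes together by applying the Lorentzian ansatz [5,6] to Izhikevich neurons with distributed thresholds. In their equations, enough heterogeneity among inhibitory neurons removes the oscillatory regime. The approach has since been refined [7] and extended to empirical distributions by fitting Lorentzian mixtures [8].

Is this desynchronization a property of the network, or of the reduced equations? For heterogeneous input currents, a critical width is known from local bifurcation analysis of the Lorentzian model [9]. Other input distributions have been studied through larger reductions, which show that Lorentzian predictions can be atypical when gap junctions are present [10]. Global convergence to asynchrony has been proved for the Kuramoto model [11], for identical monotone pulse-coupled oscillators [12], and for noisy integrate-and-fire networks [13]. We know of no such theorem for deterministic spiking networks with heterogeneous thresholds, where some neurons are silent and the coupling need not be weak.

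Here we prove one (Theorem 1). We write a population with thresholds above rest as an exact superposition of the models of [4], and show that each of these models obeys a dissipation inequality. We then show that the conclusion can fail for the Lorentzian distribution itself (Theorem 2). Last, we treat circuits of several cell types (Theorem 3).

## II. Mean-Field Models of Networks with Distributed Thresholds

### A. The Spiking Neural Network

The neurons of [4] obey

$$C_m\dot v=k(v-v_r)(v-v_\theta)-u+I_{\rm ext}+g_{\rm syn}(t)(E_{\rm syn}-v),$$

where the recovery variable $u$ is shared by the population. With $x=k(v-v_r)/C_m$ and $\theta=k(v_\theta-v_r)/C_m$, this becomes

$$\dot x=x^2-(\theta+a(t))\,x+b(t).\tag{1}$$

Here $a\ge0$ is the scaled conductance and $b$ is the scaled net current at rest. A neuron spikes at $x=+\infty$ and restarts at $-\infty$, so $x$ moves on a circle. The thresholds have density $p(\theta)$. We call $p$ *admissible* if it is $C^2$ and has compact support in $(0,\infty)$.

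In the limit of infinitely many neurons, (1) transports the joint law of $(x,\theta)$, and $r(t)\,dt$ is the mean number of spikes per neuron in $dt$. A non-adapting inhibitory population is described by

$$a=s,\qquad b=I-Es,\qquad \tau\dot s=-s+Jr,\tag{2}$$

with $s\ge0$, $J>0$ and $E=k(v_r-E_{\rm syn})/C_m\ge0$. The fast-spiking neurons of [4] have $E=0.5$ and $\tau=8$. Spike-triggered adaptation is included in Sec. III C. The dependence of $u$ on the mean voltage is omitted throughout.

In general $r$ is a measure. If the initial law has a joint density, then $r$ is a locally integrable function, because the initial position of a neuron that spikes at time $t$ moves along the circle in a monotone, locally Lipschitz way. Our convergence results apply to every such solution.

For constant $(a,b)$, let $\Omega=\sqrt{(4b-(\theta+a)^2)_+}$. *Active* neurons, those with $\Omega>0$, fire at rate $\Omega/2\pi$. The population rate is

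$$\Phi(a,b)=\frac1{2\pi}\int p(\theta)\,\Omega\,d\theta .$$

In an *asynchronous state*, active neurons are spread uniformly in time over their cycles and all others sit at their lower fixed points. For (2), this requires $s_*=J\Phi(s_*,I-Es_*)$.

### B. Derivation of the Mean-Field Equations

The flow of (1) consists of Möbius maps. It therefore preserves Lorentzian voltage distributions [5,6]. If their center and half-width are $\operatorname{Re}w$ and $\operatorname{Im}w$, the firing rate is $\operatorname{Im}w/\pi$, and

$$\dot w=w^2-(\zeta+a)w+b\tag{3}$$

with $\zeta=\theta$. For complex $\zeta=\theta-i\sigma$, the real and imaginary parts of (3) are the voltage and rate equations of [4], with threshold center $\theta$ and half-width $\sigma$.

For complex $\zeta$, the half-plane $\operatorname{Im}w>0$ is not invariant. A shifted half-plane is. Put $y=w-\zeta/2$ and $Y=\operatorname{Im}y$. Then

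$$\dot y=(y-a/2)^2-q^2,\qquad \dot Y=(2\operatorname{Re}y-a)Y+\Gamma,\tag{4}$$

where

$$q^2=\tfrac14(\zeta+a)^2-b,\qquad \Gamma=-\operatorname{Im}q^2=\tfrac12\sigma(\theta+a).$$

For thresholds above rest and $\sigma>0$ we have $\Gamma>0$, so $Y$ stays positive. We choose the root $q=-\mu+i\nu$ with $\mu,\nu>0$, so that $2\mu\nu=\Gamma$. The fixed point $w_*=(\zeta+a)/2+q$ extends continuously to $\sigma=0$, where it describes the asynchronous state.

**Lemma 1.** *Let $\theta,\sigma>0$ and $Y(0)>0$. For any absolutely continuous complex function $z(t)$, the quantity $U=|y-z|^2/Y$ satisfies*

$$\dot U\le(2\operatorname{Re}z-a)\,U+\frac{|\rho|^2}{\Gamma},\qquad \rho=(z-a/2)^2-q^2-\dot z.\tag{5}$$

*Proof.* The difference $D=y-z$ obeys $\dot D=(y+z-a)D+\rho$. With (4), this gives

$$\dot U=(2\operatorname{Re}z-a)U-\Gamma\frac{|D|^2}{Y^2}+\frac{2\operatorname{Re}(\bar D\rho)}{Y}.$$

Completing the square in $|D|/Y$ proves the claim. ∎

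Take $z=-1$ and note that $U\ge|y+1|$. It follows that solutions exist for all time. For bounded inputs and $\theta$ in a compact subset of $(0,\infty)$, it also follows that

$$|y|\le C/\sigma\qquad(0<\sigma\le1).\tag{6}$$

We replace the residue theorem by a version of the Helffer–Sjöstrand formula [14]. Let $f\in C^2$ be supported in $[\theta_1,\theta_2]$. Let $h(\theta-i\sigma)$ be continuous on $[\theta_1,\theta_2]\times[0,1]$ and holomorphic inside. Then

$$\int f\,h\,d\theta=\int_0^1\!\!\int K_f\,h(\theta-i\sigma)\,d\theta\,d\sigma,\qquad K_f=2\sigma(f-i\sigma f')-\sigma(1-\sigma^2)f''.\tag{7}$$

To verify this, differentiate $\int(1-\sigma^2)(f-i\sigma f')\,h\,d\theta$ in $\sigma$, integrate by parts in $\theta$, and integrate over $0<\sigma<1$. Note that $|K_f|\le2\sigma(|f|+|f'|+|f''|)$.

Let $p$ be admissible, and let $w(t,\zeta)$ solve (3) with $w(0,\zeta)=i$. A population with this Lorentzian initial state has firing rate

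$$\hat r(t)=\frac1\pi\operatorname{Im}\int_0^1\!\!\int K_p\,w(t,\theta-i\sigma)\,d\theta\,d\sigma.\tag{8}$$

Thus the population is exactly a superposition of the models of [4]. Replacing $w$ by $w_*$ in (8) gives $\Phi$. Since $|q|^2\ge\Gamma$, we may differentiate under the integral, so $\Phi$ is $C^1$ for $a\ge0$.

The choice of initial state does not matter at long times. The next lemma, proved in Appendix A, is a counterpart of the attraction results in [5,15].

**Lemma 2.** *Let $p$ be admissible, and let $(a,b)$ be bounded with $a\ge0$. For every initial density and every $\tau>0$,*

$$\int_0^te^{-(t-t')/\tau}\,(r-\hat r)(t')\,dt'\to0\qquad(t\to\infty).$$

*If $(a,b)$ converges, the law of $(x,\theta)$ converges weakly to the corresponding asynchronous law.*

### C. A Tracking Inequality for the Firing Rate

Our main estimate bounds the departure of the firing rate from its stationary value by the speed of the input. The input need not be slow, and the constant is uniform in the operating point.

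**Proposition 3.** *Let $A\ge1$. Let $p$ be admissible and supported in $[\theta_1,\theta_1+A]$, with $\theta_1\ge1/A$ and $\int(|p|+|p'|+|p''|)\le A$. Let $a_*\ge0$, $L=1+\theta_1+a_*$ and $|b_*|\le AL^2$. Suppose that $(a,b)$ is bounded, $a\ge0$, and for large $t$*

$$|a-a_*|\le A,\qquad|b-b_*|\le AL.$$

*Let $(\tilde a,\tilde b)$ be $C^1$, with $\tilde a\ge0$ and $(a-\tilde a,b-\tilde b)\to0$. Then $\hat r$ is bounded and*

$$\limsup_{t\to\infty}|\hat r-\Phi(\tilde a,\tilde b)|\le C(A)\,V,\qquad V=\limsup_{t\to\infty}\big(|\dot{\tilde a}|+|\dot{\tilde b}|/L\big).\tag{9}$$

*Proof.* Boundedness follows from (6) and (8). Below, $t$ is large, $V$ is finite, and $c,C>0$ depend only on $A$.

Put $Q=(\theta_1+a_*)^2/4-b_*$ and $M^2=L+|Q|$, so that $\sqrt L\le M\le CL$. For each of the inputs $(a,b)$, $(\tilde a,\tilde b)$ and $(a_*,b_*)$, we have $\theta+a\ge cL$ and $|q^2-Q|\le CL$. Since $|q|^2\ge\max(\Gamma,M^2-CL)$,

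$$\Gamma\ge c\sigma L,\qquad c\sqrt\sigma\,M\le|q|\le CM.\tag{10}$$

First apply Lemma 1 with the constant $z=a_*/2+q_*-\ell$, where $\ell=A+L/M$. Then $2\operatorname{Re}z-a\le-\ell$ and $|\rho|\le C(L+M\ell+\ell^2)\le CL$. After a time independent of $\zeta$, we therefore have $U\le CL/(\ell\sigma)\le CM/\sigma$. Because $Y\le\nu_*+\sqrt{UY}$,

$$Y+|y-z|\le CM/\sigma.\tag{11}$$

Next fix $\zeta$ and apply Lemma 1 with $z=\tilde a/2+\tilde q$. Now $2\operatorname{Re}z-a=-2\tilde\mu+o(1)$ and $\rho=-\dot z+o(1)$. Differentiating $\tilde q^2$ gives $|\dot z|\le C(V+o(1))L/|\tilde q|$. The decay rate $2\tilde\mu\ge\tilde\Gamma/|\tilde q|$ is bounded away from zero. By (5) and (10),

$$\limsup U\le\limsup\frac{|\dot z|^2|\tilde q|}{\tilde\Gamma^2}\le\frac{CV^2}{M\sigma^{5/2}}.$$

For this choice of $z$, we have $|w-w_*(\tilde a,\tilde b)|^2=UY$. Multiplying by the bound (11) on $Y$ cancels $M$:

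$$\limsup|w-w_*(\tilde a,\tilde b)|\le CV\sigma^{-7/4}.$$

By (11), $|K_p||w-w_*|$ has an integrable majorant independent of $t$. Fatou's lemma applied to (8) now bounds the left side of (9) by $CV\int_0^1\sigma^{-3/4}d\sigma$. ∎

### D. Linear Response

Perturb an asynchronous state of (2), for any density $p$, by setting $D=w-w_*$ and $v=s-s_*$. Then

$$\dot D=2qD-(E+w_*)v+D^2-vD,\qquad \tau\dot v=-v+\frac J\pi\int p\operatorname{Im}D\,d\theta.\tag{12}$$

Active neurons have $2q=i\Omega$, and silent neurons have real $D$. The eigenvalues with $\operatorname{Re}\lambda>0$ are therefore the zeros of

$$\mathcal D(\lambda)=1+\tau\lambda+\frac J{2\pi}\int p(\theta)\,\frac{\Omega\,(2E+\theta+s_*+\lambda)}{\lambda^2+\Omega^2}\,d\theta.\tag{13}$$

Similarly, the transfer function from $b$ to $r$ is $\pi^{-1}\int p\,\Omega\,(\lambda^2+\Omega^2)^{-1}d\theta$. Whenever $\Phi>0$, this is the Stieltjes transform, in $\lambda^2$, of a nonzero compactly supported measure without atoms. It is not rational, so no finite system of smooth differential equations has this response at an equilibrium. This is why (8) uses a continuum of models.

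## III. Effects of Threshold Heterogeneity on Population Dynamics

### A. Inhibitory Neurons with Thresholds above Rest

**Theorem 1.** *For every admissible $p_0$ and every $J>0$ there is a constant $C_*$ with the following property. Let the thresholds be $\theta=\theta_0+\Delta\xi$, where $\theta_0\ge0$ and $\xi$ has density $p_0$. Suppose that*

$$\Delta\tau\ge C_*,\qquad 0\le E\le\theta_0+\Delta.$$

*Then, for every $I\in\mathbb R$, the network (1)–(2) has a unique asynchronous state, and this state has no eigenvalue with positive real part. For every initial density and every $s(0)\ge0$, we have $s(t)\to s_*$, and the law of $(x,\theta)$ converges weakly to this state.*

The proof needs an amplitude bound that is independent of the drive. We obtain it in Appendix B by counting spikes.

**Lemma 4.** *If $p$ is admissible, every solution of (1)–(2) with an initial density eventually satisfies $|s-s_*|\le(4+J)/\tau$.*

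*Proof of Theorem 1.* Divide $x,\theta,s,r,E$ by $\Delta$ and $I$ by $\Delta^2$, and multiply $t,\tau$ by $\Delta$. We may then assume $\Delta=1$ and $\tau\ge C_*\ge4+J$. The function

$$F(s)=-s+J\Phi(s,I-Es)$$

satisfies $F(0)\ge0$ and $F'\le-1$ on $[0,\infty)$, so it has a unique zero $s_*$.

If $I\le0$, then $b\le0$ and no neuron crosses $x=0$ upward. Each neuron spikes at most once, so $s\to0=s_*$. Lemma 2 applies, and $\mathcal D=1+\tau\lambda$.

Let $I>0$. Then $b_*=I-Es_*>0$. If $\theta_2$ is the largest threshold, the equation $s_*=J\Phi$ gives

$$b_*\le(\pi s_*/J)^2+(\theta_2+s_*)^2/4.$$

Also $E\le L$. Together with Lemma 4, this verifies the hypotheses of Proposition 3 with $a_*=s_*$ and $A=A(p_0,J)$.

Compute $\hat r$ from the actual input $(s,I-Es)$, and define $\tilde s$ by $\tau\dot{\tilde s}=-\tilde s+J\hat r$, $\tilde s(0)=s(0)$. By Lemma 2, $s-\tilde s\to0$. The number $V=\limsup|\dot{\tilde s}|$ is finite, and (9) gives

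$$\tau\dot{\tilde s}=F(\tilde s)+\eta(t),\qquad\limsup|\eta|\le C_1V,$$

with $C_1=C_1(p_0,J)$. Since $F$ decreases, $\tilde s$ enters and remains in the interval $\{|F|\le\delta\}$ for every $\delta>C_1V$. Hence $\limsup|F(\tilde s)|\le C_1V$, and

$$\tau V\le2C_1V.$$

For $C_*>2C_1$ this forces $V=0$. Thus $F(\tilde s)\to0$ and $s\to s_*$. Lemma 2 gives convergence of the law.

For the eigenvalues, let $h(\lambda)=\int p\,(E+w_*)(\lambda-2q)^{-1}d\theta$. Then

$$\mathcal D(\lambda)=1+\tau\lambda+\frac{J}{2\pi i}\Big(h(\lambda)-\overline{h(\bar\lambda)}\Big).$$

Represent $h$ by (7). For $\operatorname{Re}\lambda\ge0$ we have $|2q||\lambda-2q|\ge4\mu\nu=2\Gamma$, and $|E+w_*|\le CL$. By (10), $h$ extends to $\lambda=0$ and $|h(\lambda)-h(0)|\le C|\lambda|$. Since $\partial_sw_*=(E+w_*)/2q$, we find $\mathcal D(0)=-F'(s_*)>0$. Consequently $|\mathcal D(\lambda)|\ge(\tau-C)|\lambda|>0$ for $\operatorname{Re}\lambda>0$, once $C_*$ is large. ∎

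Some heterogeneity is necessary for stability. As $\Delta\to0$, the equation $\mathcal D=0$ becomes

$$(1+\tau\lambda)(\lambda^2+\Omega^2)+s_*(2E+\theta_0+s_*+\lambda)=0.$$

By the Routh–Hurwitz criterion, it has unstable roots when $\tau(2E+\theta_0+s_*)>1$. This holds at large drive, and the roots persist for small $\Delta$.

### B. Inhibitory Neurons with Lorentzian Thresholds

A Lorentzian density is positive at $\theta=-a$, where $\Gamma$ changes sign. The firing frequency $\Omega(\theta)$ has its maximum there. The density of frequencies therefore has an inverse-square-root singularity, however broad the thresholds are. Much as an arbitrarily weak well binds a quantum particle in one dimension [16], this singularity can support a collective mode at arbitrarily weak coupling.

**Theorem 2.** *Fix $I,\tau,E>0$ with $2E\tau>1$. Consider networks (1)–(2) with $Jp=\varepsilon P_\varepsilon$, where the $P_\varepsilon$ are uniformly bounded and $P_\varepsilon(\theta)\to1$ as $(\varepsilon,\theta)\to(0,0)$. For all sufficiently small $\varepsilon>0$:*

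*(i) Asynchronous states exist, and each has an eigenvalue with*

$$\operatorname{Re}\lambda=\varepsilon^2\left[\frac{2I(E+2\tau I)(2E\tau-1)}{(1+4\tau^2I)^2}+o(1)\right],\qquad\operatorname{Im}\lambda=2\sqrt I+o(1).\tag{14}$$

*Each is also nonlinearly unstable: a solution with nonconstant $s$ converges to it exponentially as $t\to-\infty$.*

*(ii) The network has a periodic solution of angular frequency $2\sqrt I+o(1)$, along which $c\varepsilon^2\le\sup s-\inf s\le C\varepsilon^2$ for constants $c,C>0$.*

The proof is given in Appendixes C and D.

With $\varepsilon=Jp(0)$, the theorem covers Lorentzian and Gaussian thresholds with fixed center and all sufficiently large widths $\Delta$, at any fixed $J$. In that case $\varepsilon$ is of order $1/\Delta$. It also covers sufficiently weak coupling for any fixed bounded density that is continuous and positive at rest. The fast-spiking parameters of [4] give $2E\tau=8$.

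The reduced model predicts the opposite. Take (2)–(3) with $\zeta=\bar\theta-i\Delta$ and $\bar\theta>0$. For large $\Delta$, its equilibrium has $w,s=O(1/\Delta)$. The coupling terms in the Jacobian stay bounded, so the eigenvalues are $-\bar\theta\pm i\Delta+o(1)$ and $-1/\tau+o(1)$. The equilibrium is stable. It has $\operatorname{Re}w>0$, so the switch of poles below rest used in [7,8] does not change this prediction.

### C. Excitatory-Inhibitory Circuits

Consider finitely many populations with admissible densities $p_j$. They interact through variables $s_l\ge0$, which may represent excitatory synapses, inhibitory synapses or shared spike-triggered adaptation:

$$a_j=\sum_lg_{jl}s_l,\qquad b_j=I_j+\sum_lE_{jl}s_l,\qquad T\tau_l\dot s_l=-s_l+\sum_jJ_{lj}r_j.\tag{15}$$

Here $g_{jl},J_{lj}\ge0$, and the $E_{jl}$ have either sign. Large $T$ means slow synapses. By scaling, it is equivalent to stretching the thresholds and the $E_{jl}$ by $T$, and the drives by $T^2$, at fixed synaptic time constants.

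With a prime denoting the derivative in the slow time $t/T$, the associated Wilson–Cowan equations are

$$s'=F(s),\qquad\tau_lF_l(s)=-s_l+\sum_jJ_{lj}\Phi_j(a_j,b_j).\tag{16}$$

Such equations are classically obtained by averaging [17] or as a formal limit of the Lorentzian model [9]. The next result controls the limit $t\to\infty$ at fixed $T$. We call a point *chain recurrent* if, for every $\delta>0$, it lies on a closed orbit of the time-one map of (16) with errors at most $\delta$ per step.

**Theorem 3.** *Fix admissible densities and all parameters of (15) except $T$. There are $C$ and $T_0$ such that, for $T\ge T_0$, every solution with initial densities satisfies $s-\tilde s\to0$ for a $C^1$ function $\tilde s$ with*

$$\limsup_{t\to\infty}|\tilde s'-F(\tilde s)|\le\frac CT\limsup_{t\to\infty}|F(\tilde s)|.\tag{17}$$

*If every chain-recurrent point of (16) is a hyperbolic equilibrium, then $T_0$ can be chosen so that every such solution converges to an asynchronous state.*

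The last hypothesis allows multistability. It holds, for example, for a single excitatory population whose scalar rate equation has only simple zeros.

*Proof.* By Appendix B, $\limsup|s|\le S_0$, with $S_0$ independent of the solution and of $T\ge1$. Define $\tilde s$ by replacing each $r_j$ with $\hat r_j$ in the last equation of (15). Lemma 2 gives $s-\tilde s\to0$. Proposition 3, with $a_*=b_*=0$, gives

$$\limsup|\tilde s'-F(\tilde s)|\le(C/T)\limsup|\tilde s'|<\infty.$$

For large $T$, this implies (17).

By (17), the values of $\tilde s$ at large integer slow times form an orbit of the time-one map with errors $O(1/T)$, inside a fixed compact set. Each accumulation point lies on a closed orbit with such errors. By compactness, these points approach the chain-recurrent set as $T\to\infty$, uniformly over solutions. Under the hypothesis, the compact set contains only finitely many chain-recurrent points. For large $T$, therefore, $\tilde s$ eventually stays in a prescribed small neighborhood of one hyperbolic equilibrium $s_*$.

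Write $v=\tilde s-s_*$ and $v'=DF(s_*)v+\eta$. Since $v$ is bounded, we can integrate its stable part from the past and its unstable part from the future. This gives $\limsup|v|\le C\limsup|\eta|$. By (17) and $F\in C^1$, the right side is at most $\frac12\limsup|v|$ when the neighborhood is small and $T$ is large. Thus $v\to0$, and Lemma 2 completes the proof. ∎

## IV. Conclusion

For smooth, compactly supported threshold distributions above rest, the desynchronization proposed in [4] holds globally in the inhibitory network (1)–(2). Under the stated bound on the reversal potential, one condition on $\Delta\tau$ rules out sustained oscillations of the synaptic activation, at every drive and from every initial density.

Width alone is not sufficient. If the density remains positive at rest and $2E\tau>1$, the fastest neurons sustain a rhythm at all large Lorentzian or Gaussian widths. Its amplitude is of order $\Delta^{-2}$, so finite-size fluctuations may hide it, and our result does not conflict with the simulations in [4]. It does show that the Lorentzian equations can misjudge stability in the infinite network.

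We have not determined the sharp constant $C_*$ or the stability of the rhythm. Densities with jumps, finite networks and voltage-dependent adaptation lie outside our results.

## Appendixes

### Appendix A: Loss of the initial condition

We prove Lemma 2. Two solutions of (4) with the same input satisfy

$$\frac d{dt}\log\frac{|y_1-y_2|^2}{Y_1Y_2}=-\Gamma\Big(\frac1{Y_1}+\frac1{Y_2}\Big)\le-c\sigma^2,$$

by (6). Hence $y_1-y_2\to0$ for each $\sigma>0$, with the bound $|y_1-y_2|\le C/\sigma$.

Lorentzian densities span a dense subspace of $L^1(\mathbb R)$. We can therefore approximate the initial density within $\delta$ in $L^1$ by a finite sum $\sum_jf_j(\theta)\Lambda_j(x)$. Here the $\Lambda_j$ are Lorentzian densities, and the $f_j$ are real $C^2$ functions supported in a fixed compact subset of $(0,\infty)$. By adding one term, and at most doubling the error, we arrange $\sum_jf_j=p$.

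By (7) and dominated convergence, the firing rate of this signed density is $\hat r+o(1)$. The remainder contributes at most $C\delta$ spikes in any unit time interval, since each neuron fires a bounded number of times in it. Filtering and letting $\delta\to0$ proves the first claim.

If $(a,b)\to(a_*,b_*)$, Lemma 1 with $z=a_*/2+q_*$ gives $w\to w_*$ for each $\sigma>0$. The functions $\chi_n(w)=((w-i)/(w+i))^n$, $n\ge0$, are bounded and holomorphic for $\operatorname{Im}w\ge-1/2$. Applying (7) gives $\int f\chi_n(w)\,d\theta\to\int f\chi_n(w_*)\,d\theta$ for every $f$ as above.

For real $\zeta$, $\chi_n(w)$ is the mean of $\chi_n(x)$ under the Lorentzian with parameter $w$. The $\chi_n$ and their conjugates span a dense set of continuous functions on the circle. This proves weak convergence for the approximating sums. Transport preserves $L^1$ distances, so the general case follows. ∎

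### Appendix B: Spike counts

*Proof of Lemma 4.* Put $X=x-(\theta+s)/2$ and $G(s)=I-Es-(\theta+s)^2/4$. Then

$$\dot X=X^2+G(s)-\dot s/2,$$

and $G(s_1)-G(s_2)\ge(s_2-s_1)s_2/4$ for $s_2\ge s_1\ge0$. Let $\kappa_*=\sqrt{G(s_*)_+}$, so that $\int p\,\kappa_*\,d\theta=\pi s_*/J$. Over an interval $[t_0,t]$, the mean spike count $N$ satisfies

$$\tau\,(s(t)-s(t_0))=-\int_{t_0}^ts+JN.\tag{18}$$

Suppose $s\ge s_*+2/\tau$ on this interval. Since $-\dot s\le s/\tau$, we have $\dot X\le X^2+G(s_*)$. Each neuron then fires at most $1+\kappa_*(t-t_0)/\pi$ times, and (18) gives

$$\tau(s(t)-s(t_0))\le J-2(t-t_0)/\tau.$$

So the first such excursion ends, and later ones stay below $s_*+(2+J)/\tau$.

For the lower bound, we may assume $\bar s=s_*-4/\tau>0$. Suppose $s\le\bar s$ on $[t_0,t]$. For a neuron with $\kappa_*>0$, put $\kappa=\sqrt{G(\bar s)}$. Then $\kappa^2-\kappa_*^2\ge s_*/\tau$, so $\kappa-\kappa_*\ge s_*/(2\tau\kappa)$. Using $\dot s\le Jr/\tau$ and then $Jr\le s_*+\tau\dot s$, we find that the lifted angle $\phi=\arctan(X/\kappa)$ obeys

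$$\dot\phi\ge\kappa-\frac{Jr}{2\tau\kappa}\ge\kappa_*-\frac{\dot s}{2\kappa}.$$

The neuron fires at least $(\phi(t)-\phi(t_0))/\pi-1$ times. With $c_0=\int_{\kappa_*>0}p/(2\pi\kappa)\,d\theta<\infty$, (18) gives

$$(\tau+Jc_0)(s(t)-s(t_0))\ge4(t-t_0)/\tau-J.$$

Again the first excursion ends, and later ones stay above $s_*-(4+J)/\tau$. ∎

*Bounds for circuits.* Since $\theta+a_j\ge0$, we have $\dot x\le x^2+b_j$ for $x\ge0$. While $b_j\le B$, interspike intervals are therefore at least $\pi/(2\sqrt B)$. While $|s|\le S$, each neuron thus fires at most $1+C(1+\sqrt S)h$ times in a window of length $h$.

For $T\ge1$, filtering shows that the supremum $S$ of $|s|$ on any interval $[0,t]$ obeys $S\le|s(0)|+C(1+\sqrt S)$. So $s$ is bounded. The same argument gives $S_\infty\le C(1+\sqrt{S_\infty})$ for $S_\infty=\limsup|s|$, which is the bound used in Theorem 3.

This estimate also gives existence of solutions. On a finite interval, the map from a prescribed $s$ to the filtered spike counts preserves $\{0\le s_l\le S\}$ for large $S$. It is continuous in $L^1$, and its image has uniformly bounded variation. Schauder's theorem gives a fixed point.

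### Appendix C: Instability of the asynchronous state

We prove Theorem 2(i). Active thresholds fill an interval of bounded length, so $J\Phi\le C\varepsilon$. By continuity, asynchronous states exist, and all have $s_*=O(\varepsilon)$. Put

$$\alpha=\theta+s_*,\quad\Omega_*=2\sqrt{I-Es_*},\quad\Omega_0=2\sqrt I,\quad H=E+\tfrac i2\Omega_0,$$

so that $\Omega^2=\Omega_*^2-\alpha^2$ for active neurons. Define

$$Z=\frac H{1+i\tau\Omega_0}=\frac{E+2\tau I-i\sqrt I\,(2E\tau-1)}{1+4\tau^2I}.$$

The hypothesis $2E\tau>1$ gives $-\pi/2<\arg Z<0$.

In (13), substitute $\lambda=i\Omega_*+\varepsilon^2\ell$ and $\alpha=\varepsilon\beta$. For $\ell$ in a compact subset of $\operatorname{Re}\ell>0$, the integrand is bounded by $C/(1+\beta^2)$. We use

$$\int_{\mathbb R}\frac{d\beta}{\kappa^2-\beta^2}=\frac\pi{i\kappa}\qquad(\operatorname{Im}\kappa>0).\tag{19}$$

Dominated convergence gives, locally uniformly in $\ell$,

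$$\mathcal D\to1+i\tau\Omega_0-\frac{i\Omega_0H}{\sqrt{2i\Omega_0\ell}},$$

with the square root in the open first quadrant. Since $i\Omega_0Z$ lies in that quadrant, the limit vanishes at $\ell=i\Omega_0Z^2/2$. Hurwitz's theorem yields (14).

Restricted to active neurons, (12) is a polynomial differential equation on the Banach space $C([-\Omega_*,\Omega_*];\mathbb C)\times\mathbb R$. Its spectrum in $\operatorname{Re}\lambda>0$ consists of the isolated zeros of $\mathcal D$. Choose $\gamma>0$ with spectrum to the right of the line $\operatorname{Re}\lambda=\gamma$ and none on it. Under this condition, the strong unstable manifold theorem [18] provides a nonzero solution $(D,v)=O(e^{\gamma t})$ as $t\to-\infty$.

We have $v\not\equiv0$, since $\dot D=i\Omega D+D^2$ has no nonzero solution of this size. Each active $w$ stays in the upper half-plane, because the real Möbius flow preserves it.

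For silent neurons, $q\le0$ and $|E+w_*|\le C(1+|q|)$. On functions of size $e^{\gamma t}$, the inverse of $\partial_t-2q$ has norm at most $(\gamma+2|q|)^{-1}$. A contraction argument gives real solutions $D=O(e^{\gamma t})$ on a half-line $(-\infty,t_0]$, uniformly in $\theta$. These neurons do not spike, so we have a solution of the full network. ∎

### Appendix D: Construction of the rhythm

We prove Theorem 2(ii) by a self-consistency argument in the spirit of [19], retaining all harmonics. We keep $\Omega_0$, $H$ and $Z$ from Appendix C.

Let $f$ be a real $2\pi$-periodic function with Fourier coefficients $f_n$. Let $\mathcal C\subset L^2\times\mathbb R^2$ be the closed convex set of triples $(f,\bar s,d)$ with

$$|f|\le R,\quad f_0=0,\quad f_1\in[A_0,\infty),\quad0\le\bar s\le C_0\varepsilon,\quad|d|\le1.$$

The constants $C_0$ and $R\ge2A_0>0$ are fixed below, and $\varepsilon$ is then taken small. Other constants are independent of $R$ and $A_0$. Define $\alpha,\Omega_*,\Omega,w_*$ with $\bar s$ in place of $s_*$, and prescribe the input

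$$s(t)=\bar s+\varepsilon^2f(\omega t),\qquad\omega=\Omega_*-2\varepsilon^2f_1|H|\,d/\Omega_0.$$

**The periodic response.** For each $\theta$, the period map of (1) is a Möbius map. If $|\alpha|\ge\Omega_*+C\varepsilon^2R$, the velocity at $x=\alpha/2$ is always negative. The arc $[-\infty,\alpha/2]$ is then mapped strictly into itself and contains an attracting periodic orbit without spikes. By analyticity in $\theta$, the period map is therefore the identity for at most finitely many $\theta$.

Every other period map has a distinguished fixed point in the closed upper half-plane: the interior one if the map is elliptic, and otherwise the non-repelling boundary one. This point depends continuously on the map. The Lorentzian with this parameter, a point mass in the boundary case, evolves periodically. Let $r_\theta$ be its spike measure.

Put $r=\int p\,r_\theta\,d\theta$, and write the periodic solution of $\tau\dot s=-s+Jr$ as

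$$\bar s^{\rm new}+\varepsilon^2g(\omega t),\qquad g_0=0.$$

Only a bounded range of thresholds contributes, each with boundedly many spikes per period. Hence $0\le\bar s^{\rm new}\le C_0\varepsilon$ for a suitable $C_0$. Spikes are transversal crossings, so $r_\theta$ is weakly continuous in $(f,\bar s,d)$ wherever the period map is not the identity. Thus $\bar s^{\rm new}$ and each $g_n$ are continuous on $\mathcal C$.

**Size of the response.** For $|\alpha|<\Omega_*$, use the disk coordinate $z=(w-w_*)/(w-\bar w_*)$, in which spikes occur at $z=1$. With $H_\theta=E+w_*$,

$$\dot z=i\Omega z+\frac{i\varepsilon^2f(\omega t)}\Omega(1-z)(H_\theta-\bar H_\theta z).\tag{20}$$

Suppose $\alpha^2\Omega^2\ge C_1\varepsilon^2R$, with $C_1$ large. Then $\operatorname{dist}(\Omega,\omega\mathbb Z)\ge c\,\alpha^2\Omega$. So the inverse of $\partial_t-i\Omega$ on bounded periodic functions has norm at most $C/(\alpha^2\Omega)$. By contraction, (20) has a periodic solution with

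$$|z|\le C\varepsilon^2R/(\alpha^2\Omega^2)\le1/2.$$

This is the distinguished solution, and its firing rate is $\frac\Omega{2\pi}\operatorname{Re}\frac{1+z}{1-z}$. For the other thresholds we use the bound on the spike count. Writing $\bar r_\theta$ for the mean rate and $\|\cdot\|$ for the total variation norm over one period, we obtain

$$\|r_\theta-\bar r_\theta\|\le C\min\Big(1,\frac{\varepsilon^2R}{\alpha^2\Omega^2}\Big)\qquad(|\alpha|<\Omega_*).\tag{21}$$

The integral of this norm over $|\alpha|\le\Omega_*/2$ is at most $C\varepsilon\sqrt R$. Over all remaining thresholds it is $o(\varepsilon)$. Since $Jp\le C\varepsilon$,

$$\|g\|_\infty+\operatorname{Var}g\le C\sqrt R.\tag{22}$$

Fix $R$ so that the right side is at most $R$.

**The first harmonic.** Put $\alpha=2\varepsilon\sqrt{f_1|H|}\,\beta$ and $z=i(H/|H|)e^{i\omega t}\psi$. For fixed $\beta$, (20) gives $\dot\psi=O(\varepsilon^2)$. Averaging over one period gives, up to $o(\varepsilon^2)$, the vector field

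$$\frac{\varepsilon^2f_1|H|}{\Omega_0}\,(1-\psi^2+2i\delta\psi),\qquad\delta=d-\beta^2.$$

The logarithm of the period map equals the period times this field, up to $o(\varepsilon^2)$. Divided by $\varepsilon^2$, the field stays away from the zero field. The distinguished fixed point therefore converges to that of the field, which is

$$\psi_*(\delta)=\frac i\pi\int_{-1}^1\frac{\sqrt{1-y^2}}{\delta-y+i0}\,dy=\begin{cases}i\delta+\sqrt{1-\delta^2},&|\delta|\le1,\\ i\big(\delta-\operatorname{sgn}\delta\,\sqrt{\delta^2-1}\big),&|\delta|>1.\end{cases}$$

In the limit, a neuron starting at $z_0$ on the unit circle spikes when $e^{-i\omega t}=z_0$. The mean of $z_0$ under a Lorentzian law is its disk parameter. So the first Fourier coefficient of $r_\theta$ tends to $\frac{\Omega_0}{2\pi}\,i\frac H{|H|}\,\psi_*(d-\beta^2)$.

By (21), we may integrate this limit over $\beta$. The argument applies along any sequence in $\mathcal C$ on which $f_1$ and $d$ converge. Hence, uniformly on $\mathcal C$,

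$$g_1=\frac{\Omega_0}\pi\sqrt{\frac{f_1}{|H|}}\;iZ\,\Psi(d)+o(1),\tag{23}$$

where

$$\Psi(d)=\int_{\mathbb R}\psi_*(d-\beta^2)\,d\beta=\int_{-1}^1\frac{\sqrt{1-y^2}}{\sqrt{d-y+i0}}\,dy.$$

The last identity follows from (19) for $\operatorname{Im}d>0$, and then by passing to the boundary.

On $[-1,1]$, the function $\Psi$ is continuous and nonzero, and takes values in the closed fourth quadrant. It is negative imaginary at $d=-1$ and positive at $d=1$. Recall that $-\pi/2<\arg Z<0$. For small $\varepsilon$, the angle $\vartheta=\arg g_1$ therefore lies in $(-\pi/2,\pi/2)$, is negative when $d=-1$, and is positive when $d=1$. Because (23) scales as $\sqrt{f_1}$, we can fix $A_0$ so small that $|g_1|\ge A_0$ on $\mathcal C$ for all small $\varepsilon$.

**The fixed point.** Let $\Pi$ be the projection of $\mathbb R$ onto $[-1,1]$. The map

$$(f,\bar s,d)\mapsto\big(g(\cdot-\vartheta),\ \bar s^{\rm new},\ \Pi(d-\vartheta)\big)$$

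sends $\mathcal C$ into itself. By (22) and the continuity of the Fourier coefficients, it is continuous and has relatively compact image. Schauder's theorem gives a fixed point.

The signs of $\vartheta$ exclude $d=\pm1$ at this point, so $\vartheta=0$ and $g=f$. The prescribed input thus reproduces itself and defines a periodic solution of the network. Finally, $f_1\ge A_0$ and $|f|\le R$ give the amplitude bounds, and $\omega\to2\sqrt I$. ∎
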